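# Two scores suffice for reject option models with many out-of-distribution sources

Claude

*Autonomous unpublished manuscript*

## Abstract

For one out-of-distribution (OOD) source, Franc, Prusa and Paplham showed that an optimal selective function thresholds a linear combination of the conditional risk and the likelihood ratio. With $m$ sources, generalized Neyman-Pearson theory still gives a threshold, but it leaves the decision on tied inputs unspecified. Ties can have positive probability on an open set of operating points. We determine the whole strategy for arbitrary distributions. For every $m$ and almost every operating point, two linear scores suffice: one is thresholded and the other resolves the ties. The strategy can be taken deterministic away from finitely many atoms. The operating points that need more than $k$ scores have Hausdorff dimension at most $m+2-k$, and one example attains this bound for all $k\le m$. For analytic models such as Gaussian mixtures, a single interval of the second score suffices at every feasible operating point.

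## 1 Introduction

A deployed classifier meets inputs from its training distribution, called in-distribution (ID), together with OOD inputs. It should abstain on the OOD inputs and on the ID inputs it is likely to misclassify. OOD inputs usually come from several sources, such as unseen classes or faulty sensors. Pooling the sources controls only their average acceptance rate, so it is natural to bound the false positive rate (FPR) of each one.

Franc, Prusa and Paplham [1] minimize the selective risk subject to a bound on the true positive rate (TPR) and one bound on the FPR. Their main result [1, Thm. 3] states that an optimal selective function compares $r(x)+\mu g(x)$ with a threshold, where $r$ is the conditional risk and $g$ is the OOD/ID likelihood ratio. In the absence of ties, this rule appears earlier in joint detection and estimation [2]. Related objectives lead to rules of the same type [3, 4, 5]. For several constraints, the Neyman-Pearson lemmas of [6, 7, 8] provide a linear score, but no form for the decision at the threshold. Charusaie and Samadi [8] determine that decision when there is one constraint.

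We ask how complex an exactly optimal strategy must be as the number of sources grows. Our contributions are the following. (i) For any number of sources and any distributions, two linear scores suffice at almost every operating point, and randomization is needed only on finitely many atoms. (ii) We find the sharp dimension of the set of operating points that need more than $k$ scores. (iii) Under a continuity condition, one interval of one score resolves the ties at every operating point. This rests on a form of Lyapunov's convexity theorem in which the set is a slab. (iv) We extend the results to precision constraints, and extend the randomized two-score form to any finite set of decisions. We also show that [1, Thm. 3] needs a correction on the boundary of the feasible region.

## 2 Reject option models for several OOD sources

Let $\mathcal X$ be a measurable input space, $\mathcal Y$ a finite label set and $\ell\colon\mathcal Y\times\mathcal Y\to\mathbb R_+$ a loss. ID inputs have distribution $P_I$ and label posterior $p_I(y\mid x)$. The OOD sources have arbitrary distributions $P_1,\dots,P_m$, with $m\ge1$. As in [1], all distributions are known. We write $\mathbb E$ for expectation under $P_I$ and $\dim_H$ for Hausdorff dimension.

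By the Lebesgue decomposition, there is a $P_I$-null set $\mathcal N$ outside which each $P_j$ has a density $g_j$ with respect to $P_I$. Put $g=(g_1,\dots,g_m)$. A selective classifier consists of an ID classifier $h\colon\mathcal X\to\mathcal Y$ and a selective function $c\colon\mathcal X\to[0,1]$, the probability of acceptance. Rejecting $\mathcal N$ affects no ID metric and cannot increase an FPR, so all selective functions below are understood to vanish on $\mathcal N$.

With the conditional risk $r(x)=\sum_y p_I(y\mid x)\ell(y,h(x))$, the TPR, the FPRs and the selective risk are

$$\phi(c)=\mathbb E[c],\qquad \rho_j(c)=\mathbb E[g_jc],\qquad R^S(h,c)=\mathbb E[rc]/\phi(c).$$

A *linear score* is a linear combination of $r,g_1,\dots,g_m$. In this terminology, the combination $r+\mu g$ of [1] is one linear score. We write $\sigma(t)=1/(1+e^t)$.

### 2.1 Bounded TPR-FPR rejection model

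**Definition 1 (Operating point).** An operating point is a vector $\omega=(\phi_{\min},\bar\rho_1,\dots,\bar\rho_m)\in(0,1]\times[0,\infty)^m$. It is *feasible* if some $c$ satisfies $\phi(c)\ge\phi_{\min}$ and $\rho_j(c)\le\bar\rho_j$ for all $j$. It is *strictly feasible* if all these inequalities can be strict.

The feasible points form a convex set $\Omega\subset\mathbb R^{m+1}$ with nonempty interior, and its interior points are strictly feasible. The Bayes classifier minimizes $r$ pointwise, so it is an optimal choice of $h$ [1, Thm. 2]. We allow any fixed $h$.

**Problem 1 (Bounded TPR-FPR model with $m$ sources).** Given $h$ and $\omega\in\Omega$, solve

$$\min_c R^S(h,c)\quad\text{s.t.}\quad \phi(c)\ge\phi_{\min},\qquad \rho_j(c)\le\bar\rho_j\quad(j=1,\dots,m).$$

Multiplying a feasible $c$ by $\phi_{\min}/\phi(c)$ preserves feasibility and selective risk. It is therefore enough to minimize $\mathbb E[rc]$ with $\phi(c)=\phi_{\min}$. All the solutions we construct satisfy this equality.

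**Theorem 1.** There is a set $E\subset\Omega$ with $\dim_H E\le m$, hence of Lebesgue measure zero, such that for every $\omega\in\Omega\setminus E$, Problem 1 has an optimal solution

$$c^*(x)=\begin{cases}1&\text{if }s(x)<\lambda,\\ \tau(t(x))&\text{if }s(x)=\lambda,\\ 0&\text{if }s(x)>\lambda,\end{cases}\qquad\text{with scores}\qquad \begin{aligned}s&=r+\mu\cdot g,\\ t&=\nu\cdot g,\end{aligned}\tag{1}$$

where $\lambda\in\mathbb R$, $\mu\in\mathbb R_+^m$ and $\nu\in\mathbb R^m$. With the same $\lambda,\mu,\nu$, the function $\tau$ can be taken in either of the following forms.

(a) $\tau(t)=\sigma(t-\gamma)$ for some $\gamma\in\mathbb R$.

(b) $\tau$ is a step function with at most $2(m+1)^2+1$ breakpoints, equal to $0$ or $1$ away from them. Up to a null set, $c^*$ then randomizes only on finitely many atoms of the distribution of $(r,g)$ under $P_I$. In particular, $c^*$ is deterministic if this distribution has no atoms.

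Form (a) describes an exact optimum by $2m+2$ numbers. To cover the exceptional operating points, we allow more scores.

**Definition 2 ($k$-score strategy).** Take linear scores $s_1,\dots,s_k$ and thresholds $\lambda_1,\dots,\lambda_k$. At the first $i<k$ with $s_i(x)\ne\lambda_i$, accept if $s_i(x)<\lambda_i$ and reject otherwise. If there is no such $i$, accept with probability $\tau(s_k(x)-\lambda_k)$. Here $\tau$ is either $\sigma$ or a hard threshold $\mathbf 1\{t<0\}+\chi\mathbf 1\{t=0\}$ with $\chi\in[0,1]$.

**Theorem 2.** For $1\le k\le m$, the feasible operating points at which no $k$-score strategy is optimal form a set of Hausdorff dimension at most $m+2-k$.

At every $\omega\in\Omega$, some $(m+1)$-score strategy is optimal. Its first score is $\alpha r+\mu\cdot g$ with $\alpha\in\{0,1\}$ and $\mu\in\mathbb R^m_+$, and $\alpha=1$ if $\omega$ is strictly feasible.

These bounds cannot be improved, even if the scores may be combined by an arbitrary function.

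**Theorem 3.** For every $m\ge1$ there is an instance with two labels, the 0/1 loss and the Bayes classifier that has the following property. For each $k=1,\dots,m$, there is a set of strictly feasible operating points of Hausdorff dimension $m+2-k$ at which no function of $k$ linear scores is optimal. For $k=1$ this set is open.

For regular distributions there are no exceptional points, and two breakpoints suffice for every $m$.

**Theorem 4.** (a) Suppose that $\nu\cdot g$ has a continuous distribution under $P_I$ for every $\nu\ne0$. Then for every $\omega\in\Omega$, Problem 1 has a deterministic optimal solution that accepts exactly when

$$s(x)<\lambda,\qquad\text{or}\qquad s(x)=\lambda\ \text{ and }\ \gamma_1\le \nu\cdot g(x)\le\gamma_2 .$$

Here $s=\alpha r+\mu\cdot g$ is as in Theorem 2, $\nu\in\mathbb R^m$, and $\gamma_1,\gamma_2\in[-\infty,\infty]$.

(b) Suppose that every linear score with a nonzero coefficient vector has a continuous distribution under $P_I$. Then every selective function with positive TPR has the same TPR, FPRs and selective risk as $\mathbf 1\{\gamma_1\le s\le\gamma_2\}$, for some linear score $s$ and some $\gamma_1,\gamma_2\in[-\infty,\infty]$.

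Part (a) places no condition on $r$. It applies whenever $P_I,P_1,\dots,P_m$ have linearly independent, positive, real-analytic densities on $\mathbb R^n$, because a nonzero analytic function has a null zero set. Part (b) covers every rejection model expressed through these metrics, without convexity or monotonicity assumptions.

**Relation to the model with one source.** For $m=1$ and strictly feasible $\omega$, Theorem 2 gives [1, Thm. 3], together with existence of the optimum and $\mu\ge0$. At other points $\alpha=0$ can be necessary (Sec. 3.2). For $m=1$, the appendix of [1] resolves ties by an interval of the scalar $g$ with randomized endpoints [1, Thm. 7]. That argument uses the order of the real line. Theorems 1 and 4 show that a single scalar still resolves the ties when $g$ is a vector.

**Relation to generalized Neyman-Pearson theory.** Applying several linear tests in succession is classical [6, 9] and is a form of facial reduction [10]. The final sigmoid comes from entropy duality [11]. The second paragraph of Theorem 2 combines these known ideas.

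Larman [12] proved that the relative boundaries of the proper faces of a convex body have zero surface measure. This underlies genericity results in conic programming [13], and it could be used for a measure-zero version of Theorem 1(a). It cannot give a dimension bound. For example, in the convex hull of the curves $(\cos\theta,\sin\theta,\pm f(\theta))$, with $f$ positive, periodic and continuous, the endpoints of the vertical edges can have dimension two.

Lyapunov's theorem [14] gives deterministic solutions for atomless distributions, but does not describe them. Slabs and degree arguments appear in mass partition problems [15]. To our knowledge, the sharp dimension bounds and the deterministic forms in Theorems 1(b) and 4 are new.

### 2.2 Bounded Precision-Recall rejection model

Suppose that source $j$, when present, has prior $\pi_j\in(0,1)$. The precision against it is

$$\kappa_j(c)=\frac{(1-\pi_j)\phi(c)}{(1-\pi_j)\phi(c)+\pi_j\rho_j(c)}.$$

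**Problem 2 (Bounded Precision-Recall model with $m$ sources).** Given $h$ and $(\phi_{\min},\bar\kappa)\in(0,1]^{m+1}$, minimize $R^S(h,c)$ subject to $\phi(c)\ge\phi_{\min}$ and $\kappa_j(c)\ge\bar\kappa_j$ for all $j$.

**Corollary 1.** Theorems 1, 2 and 4(a) hold for Problem 2, with dimensions measured in the space of $(\phi_{\min},\bar\kappa)$. Strict feasibility refers to the operating point with

$$\bar\rho_j=\phi_{\min}\frac{(1-\pi_j)(1-\bar\kappa_j)}{\pi_j\bar\kappa_j}.\tag{2}$$

### 2.3 Rejection models that constrain the ID classifier

If the constraints involve the predicted label, as bounds on class-wise errors do, the Bayes classifier need not be optimal. Let $\mathcal D$ be a finite set of at least two decisions, such as $\mathcal Y\cup\{\text{reject}\}$. Let $\psi_0(\cdot,a),\dots,\psi_n(\cdot,a)$ be integrable for each $a\in\mathcal D$, and put $\psi=(\psi_1,\dots,\psi_n)$. For a randomized strategy $q(a\mid x)$, define $\Psi_j(q)=\mathbb E\sum_a q(a\mid x)\psi_j(x,a)$.

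**Problem 3.** Given $\delta\in\mathbb R^n$, minimize $\Psi_0(q)$ subject to $\Psi_j(q)\le\delta_j$ for $j=1,\dots,n$.

**Theorem 5.** For every feasible $\delta$ outside a set of Hausdorff dimension at most $n-1$, there are $\mu\in\mathbb R^n_+$ and $\nu\in\mathbb R^n$ such that Problem 3 is solved by

$$q^*(a\mid x)\ \propto\ \mathbf 1\Big\{a\in\operatorname*{Argmin}_{b\in\mathcal D}\big(\psi_0(x,b)+\mu\cdot\psi(x,b)\big)\Big\}\;e^{-\nu\cdot\psi(x,a)}.$$

Problem 3 is the setting of [8, Thm. 4.1], where the choice among tied decisions is an unspecified function of $x$. Theorem 5 supplies this function for any number of constraints and almost all bounds.

### 2.4 Summary

In the Bounded TPR-FPR and Bounded Precision-Recall models, the worst operating point can require $m+1$ linear scores, while almost every operating point requires at most two. Each further score is needed only on a set of at least one more codimension.

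## 3 Synthetic examples

### 3.1 Ties on an open set of operating points

Take two equiprobable classes $N(-1,1)$ and $N(1,1)$, the 0/1 loss and the Bayes classifier. Let one OOD source imitate the second class, so $P_1=N(1,1)$. With $\eta=p_I(2\mid x)$ we have $r=\min(\eta,1-\eta)$ and $g=2\eta$. The score $s=r+g/2=\min(2\eta,1)$ equals $1$ on $\{x\ge0\}$, which has probability $1/2$. Moreover,

$$\mathbb E[rc]=\mathbb E[(s-1)c]+\phi(c)-\rho_1(c)/2 .$$

Hence every $c$ that equals $1$ on $\{x<0\}$ is optimal at its own operating point $(\phi(c),\rho_1(c))$. These points fill a set with nonempty interior, since $1$ and $g$ are linearly independent on $\{x\ge0\}$. Even in this Gaussian model, the threshold leaves half of the inputs undecided.

### 3.2 The boundary of the feasible region

Let $P_I$ be uniform on $[0,1]^2$, with $r=x_1/2$ and $g=2x_2$. At $\omega=(b,b^2)$ with $0<b<1$, the only feasible selective function, up to null sets, is $\mathbf 1\{x_2<b\}$. It is not a threshold of $r+\mu g$ for any real $\mu$. Thus [1, Thm. 3] fails at these points as stated, and the case $\alpha=0$ is necessary. The example also shows that the dimension bound in Theorem 1 is sharp for $m=1$. For $m\ge2$, sharpness follows from Theorem 3.

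## 4 Conclusions

We described exactly optimal selective functions under separate constraints for any finite number of OOD sources. Two linear scores suffice almost always, one does not in general, and the bounds on the exceptional sets are sharp. The results concern known distributions. We have not studied how to estimate the scores from data.

## Supplementary material

Appendix A contains all proofs.

- A.1 describes a reduction procedure and bounds the dimension of the set on which it takes many steps.
- A.2 and A.3 apply it to prove Theorems 2 and 1.
- A.4 constructs the example of Theorem 3.
- A.5 proves the slab lemma and Theorem 4.
- A.6 proves Corollary 1 and Theorem 5.

## A Proofs of the results of Sec. 2

### A.1 The reduction procedure

Let $M$ be a finite measure on a space $\mathcal S$, let $\mathcal D$ be a finite set, and let $z_a\colon\mathcal S\to\mathbb R^d$ be integrable for each $a\in\mathcal D$. The *value* of a strategy $q$ is $\int\sum_a q(a\mid x)z_a(x)\,dM$. The set $K$ of all values is convex. It is also compact, being a weak\*-continuous image of a weak\*-compact subset of $L^\infty(M)^{\mathcal D}$.

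A *menu* is a measurable assignment of nonempty sets $A(x)\subseteq\mathcal D$. Let $K(A)$ be the convex set of values of strategies supported on $A(x)$ almost everywhere. Let $L(A)$ be the smallest subspace that, for almost every $x$, contains all differences $z_a(x)-z_b(x)$ with $a,b\in A(x)$. It exists because the subspaces with this property are closed under finite intersections. Any two points of $K(A)$ differ by an element of $L(A)$.

Given $v\in K$, start with $A_0\equiv\mathcal D$ and $L_0=\mathbb R^d$. For $i=1,2,\dots$ proceed as follows.

- If $K(A_{i-1})$ contains a neighbourhood of $v$ in $v+L_{i-1}$, stop.
- Otherwise perform step $i$. By the supporting hyperplane theorem, choose a nonzero $u_i\in L_{i-1}$ such that $v$ minimizes $u_i\cdot y$ over $y\in K(A_{i-1})$. Set

$$A_i(x)=\operatorname*{Argmin}_{a\in A_{i-1}(x)}u_i\cdot z_a(x),\qquad L_i=L(A_i).$$

A strategy that minimizes the integral must minimize the integrand almost everywhere, so $v\in K(A_i)$. Also $L_i\subseteq L_{i-1}\cap u_i^\perp$. Hence every run stops after at most $d$ steps.

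**Lemma 1.** If a run stops after $k$ steps, there is $w\in L_k$ such that $v$ is the value of the strategy $q_w(a\mid x)\propto\mathbf 1\{a\in A_k(x)\}\,e^{-w\cdot z_a(x)}$.

*Proof.* On $L_k$ define

$$J(w)=w\cdot v+\int\log\sum_{a\in A_k(x)}e^{-w\cdot z_a(x)}\,dM .$$

This function is finite and differentiable by dominated convergence. For every $y\in K(A_k)$, the integral is at least $-w\cdot y$. By the stopping condition, for some $\varepsilon>0$ we may take $y=v-\varepsilon w/\|w\|$ for every nonzero $w\in L_k$. Thus $J(w)\ge\varepsilon\|w\|$, and $J$ has a minimizer $w$. Stationarity says that $v$ minus the value of $q_w$ is orthogonal to $L_k$. This difference also lies in $L_k$, so it is zero. ∎

For a finite Borel measure $\bar M$ on $\mathbb R^d$, call a subspace $L$ *essential* if $\bar M(L\setminus L')>0$ for every proper subspace $L'$ of $L$.

**Lemma 2.** There are at most countably many essential subspaces.

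*Proof.* Call a subspace $H\supsetneq L$ a successor of $L$ if $\bar M(H\setminus L)>0$, while $\bar M(H'\setminus L)=0$ for all subspaces $H'$ with $L\subseteq H'\subsetneq H$. For distinct successors of $L$, the sets $H\setminus L$ have positive measure and null pairwise intersections. So $L$ has at most countably many successors.

If $L^*$ is essential and $L\subsetneq L^*$, take $H$ of least dimension with $L\subset H\subseteq L^*$ and $\bar M(H\setminus L)>0$. It is a successor of $L$. Hence $L^*$ is reached from $\{0\}$ by at most $d$ successor steps. ∎

By minimality, every $L(A)$ is essential for the sum of the images of $M$ under the maps $z_a-z_b$. Therefore only countably many subspaces occur in all runs, over all $v\in K$.

Say that a family $\mathcal F$ of measurable maps $\mathcal S\to\mathcal D$ has *growth exponent* $p$ if, for some $C$, it has at most $Cn^p$ different restrictions to any $n\ge1$ points. We use two standard counts for hyperplane arrangements. The number of sign vectors in $\{-,0,+\}^n$ taken by $n$ affine functions on $\mathbb R^p$ is $O(n^p)$. For $n$ linear functions and $p\ge1$, it is $O(n^{p-1})$. The next lemma is Dudley's sampling argument [16].

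**Lemma 3.** If $\mathcal F$ has growth exponent $p$, then $\{\int z_{f(x)}(x)\,dM: f\in\mathcal F\}$ has upper box dimension at most $p$.

*Proof.* Put $Z=\max_{a,b}\|z_a-z_b\|$ and $I=\int Z\,dM$. We may assume $I>0$. Let $dQ=Z\,dM/I$.

Suppose that $f_1,\dots,f_N$, with $N\ge2$, have values pairwise more than $\varepsilon$ apart. Then $Q(f_i\ne f_j)>\varepsilon/I$ for $i\ne j$. Draw $n=\lceil 2I\varepsilon^{-1}\ln N\rceil$ independent points from $Q$. The probability that some pair agrees on all of them is at most $\binom N2e^{-n\varepsilon/I}<1$. Therefore $N\le Cn^p$.

Since $\ln N\le N^\zeta/\zeta$, this gives $N^{1-p\zeta}=O(\varepsilon^{-p})$ as $\varepsilon\to0$, for each small $\zeta>0$. The dimension is thus at most $p/(1-p\zeta)$. Let $\zeta\to0$. ∎

**Lemma 4.** Let $V_k$ be the set of $v\in K$ for which some run has at least $k$ steps, where $1\le k\le d$. Then $\dim_HV_k\le d-k$.

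*Proof.* By Lemma 2 and countable stability of Hausdorff dimension, we may fix the chain $L_0\supsetneq\dots\supsetneq L_k$. Then $u_i$ lies in the fixed space $L_{i-1}\cap L_i^\perp$, of dimension $d_i=\dim L_{i-1}-\dim L_i\ge1$.

Order $\mathcal D$, and let $f(x)$ be the first element of $A_k(x)$. It is determined by the signs of $u_i\cdot(z_a(x)-z_b(x))$ for $i\le k$ and $a,b\in\mathcal D$. As the $u_i$ vary, these maps form a family with growth exponent

$$\sum_{i=1}^k(d_i-1)=d-\dim L_k-k .$$

Both $v$ and the value of $f$ lie in $K(A_k)$, so their difference lies in the bounded set $L_k\cap(K-K)$. Upper box dimension is subadditive under sums of sets and dominates Hausdorff dimension. By Lemma 3, the points $v$ with this chain have dimension at most $(d-\dim L_k-k)+\dim L_k=d-k$. ∎

### A.2 Proof of Theorem 2

Fix a positive integer $B$ and consider the operating points with all $\bar\rho_j<B$. Taking the union over $B$ does not affect dimension bounds.

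We encode the slack of each FPR constraint by an artificial input. Let $\mathcal S=\mathcal X\sqcup\{1,\dots,m\}$, and let $M$ be $P_I$ plus unit masses at the new points. Let $d=m+2$, with basis $e_0,\dots,e_{m+1}$. Rejection has vector $0$, and acceptance has vector

$$z(x)=(1,g(x),r(x))\quad(x\in\mathcal X),\qquad z(j)=Be_j\quad(j=1,\dots,m).$$

The points of $K$ whose first $m+1$ coordinates equal $\omega$ are exactly the points $(\omega,\mathbb E[rc])$ with $c$ feasible and $\phi(c)=\phi_{\min}$. The artificial input $j$ is then accepted with probability $(\bar\rho_j-\rho_j(c))/B<1$. By compactness, there is such a point $v$ with the least last coordinate. Every strategy with value $v$ restricts to a solution of Problem 1.

**The first step.** The point $v$ lies on the boundary of $K+\mathbb R_+e_{m+1}$. Choose a nonzero $u_1=(-\lambda,\mu,\alpha)$ whose inner product over this set is minimized at $v$. Then $\alpha\ge0$, and we scale so that $\alpha\in\{0,1\}$.

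Input $j$ is rejected with positive probability, so $B\mu_j=u_1\cdot z(j)\ge0$. If $\omega$ is strictly feasible, it is an interior point of the projection of $K$ to the first $m+1$ coordinates. No nonzero linear functional is minimized there, so $\alpha=1$. On $\mathcal X$ we have $u_1\cdot z=s-\lambda$, where $s=\alpha r+\mu\cdot g$.

**The dimension bound.** Continue the run, and suppose it has $k'$ steps. The strategy of Lemma 1 accepts if the first nonzero number among $u_1\cdot z,\dots,u_{k'}\cdot z$ is negative, and rejects if it is positive. If all are zero, it accepts with probability $\sigma(w\cdot z)$. This is a $(k'+1)$-score strategy.

If $v\notin V_k$, then $k'+1\le k$, and we can insert stages with zero score and zero threshold to reach exactly $k$ scores. The exceptional operating points thus lie in a projection of $V_k$. By Lemma 4, their dimension is at most $m+2-k$.

**At most $m+1$ scores.** Regard each $u_i\cdot z$ as an affine function of $(g,r)\in\mathbb R^{m+1}$, restricted to the flat on which the earlier ones vanish. If it is identically zero there, delete that stage. If it is a nonzero constant, replace that stage and everything after it by the corresponding constant decision. Each remaining stage lowers the dimension of the flat by one, so at most $m+1$ remain.

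If at most $m$ remain, the final sigmoid or constant uses one more score, a constant being a hard threshold on the zero score. If $m+1$ remain, the last flat is a point. The final acceptance probability is then a constant $\chi$, which merges with the last stage into a hard threshold. The first stage is retained unless $(\mu,\alpha)=0$, in which case the strategy is constant and all its scores can be zero. ∎

### A.3 Proof of Theorem 1

Keep the notation of A.2. Put into $E$ the feasible points that lie on the boundary of $\Omega$ or in the projection of $V_2$. Both sets have dimension at most $m$.

**Part (a).** For the remaining $\omega$, we have $\alpha=1$ and the run stops after one step. On the tie set $T=\{x\in\mathcal X:s(x)=\lambda\}$ we have $r=\lambda-\mu\cdot g$. Hence $w\cdot z=\nu\cdot g-\gamma$ on $T$, for some $\nu$ and $\gamma$. This proves (a).

**Part (b).** We first enlarge $E$. Call $w$ *bad* if, for some $b$, the set $T_b=T\cap\{w\cdot z=b\}$ has positive probability and $z$ is not almost surely constant on it.

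*Claim.* The points $v$ whose $w$ is bad form a set of dimension at most $m$.

*Proof of the claim.* Let $L'\subseteq L_1$ be the smallest subspace containing $z$ almost everywhere on $T_b$. It is essential for the law of $z$ under $P_I$, and it is orthogonal to $w-be_0$. Since $e_0\cdot z=1$ and $z$ is not constant on $T_b$, we have $\dim L'\ge2$.

For each of the countably many essential subspaces $L'$ of dimension at least two, fix a nonzero $y_{L'}\in L'\cap e_0^\perp$. Then $w$ lies in $W=L_1\cap y_{L'}^\perp$, which has dimension $\dim L_1-1$. There are countably many pairs $(L_1,W)$, so fix one.

Adjoin to $\mathcal S$ an independent standard logistic variable $\xi$, so that $\Pr(\xi>y)=\sigma(y)$. On the product space, $v$ is the value of the deterministic rule

$$\mathbf 1\{u_1\cdot z<0\}+\mathbf 1\{u_1\cdot z=0\}\,\mathbf 1\{w\cdot z<\xi\}.$$

As $u_1\in L_1^\perp$ and $w\in W$ vary, these rules have growth exponent $(d-\dim L_1-1)+\dim W=m$. Lemma 3 proves the claim. ∎

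Add the corresponding operating points to $E$. For $\omega\notin E$, each level set of $t=\nu\cdot g$ in $T$ is then either null or, up to a null set, a single atom of $(r,g)$. It remains to replace the sigmoid by a step function while preserving $\mathbb E[(1,g)c\mathbf 1_T]$. This also preserves the risk, because $r$ is affine in $g$ on $T$. We may assume $P_I(T)>0$.

Let $F$ be the distribution function of $t$ given $T$. Let $\xi'$ be independent and uniform on $[0,1]$, and set

$$U=F(t-)+\xi'\big(F(t)-F(t-)\big).$$

This is the standard distributional transform: given $T$, the variable $U$ is uniform and $t=F^{-1}(U)$ almost surely. The vector measure $\Lambda(S)=\mathbb E[(1,g)\mathbf 1_T\mathbf 1\{U\in S\}]$ on $[0,1]$ therefore has $m+1$ finite, nonnegative, atomless components.

The function $f(y)=\sigma(F^{-1}(y)-\gamma)$ is nonincreasing. So the vector to be preserved,

$$\int f\,d\Lambda=\int_0^1\Lambda(\{f>b\})\,db,$$

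lies in the convex hull of the compact curve $\{\Lambda([0,y]):y\in[0,1]\}\subset\mathbb R^{m+1}$. By Carathéodory's theorem, it is a convex combination of points with parameters $y_1\le\dots\le y_{m+2}$. Thus $f$ can be replaced by a function that equals $1$ before $y_1$, equals $0$ after $y_{m+2}$, and is constant on each of the $m+1$ intervals between them.

Stromquist and Woodall [17] proved that, for $n$ atomless probability measures on an interval and any $\beta\in[0,1]$, some union of at most $n$ intervals has measure $\beta$ under each of them. Apply this on each of the $m+1$ intervals to the normalized nonzero components of $\Lambda$. We obtain a set $S$ with $\Lambda(S)=\int f\,d\Lambda$, consisting of $[0,y_1]$ and at most $(m+1)^2$ further intervals. It has at most $2(m+1)^2+1$ endpoints in $(0,1)$.

Define $\tau(t)=\Pr_{\xi'}(U\in S)$. Then (1) has the required integrals. Take as breakpoints the images of those endpoints under $F^{-1}$. On each open interval complementary to the breakpoints, $U$ stays between two consecutive endpoints, counting $0$ and $1$. Since $U$ almost surely avoids the endpoints, $\tau$ is almost surely constant there, with value $0$ or $1$. Change it on a null set to make this exact. Randomization now occurs only on the level sets of the breakpoints, each of which is null or a single atom. ∎

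### A.4 Proof of Theorem 3

Let $n=m+1$ and $\mathcal X=[-1,1]^n$. For $i=0,\dots,m$, let $Q_i$ be uniform on $X_i=\{x\in\mathcal X:x_1=\dots=x_i=0\}$. Define

$$P_I=\frac1n\sum_{i=0}^mQ_i,\qquad g_j=1+x_{j+1},\qquad r=\frac14+\frac{x_1-x_2-\dots-x_n}{4n}.$$

Each $g_j$ is nonnegative with mean one. Since $0\le r\le1/2$, setting $p_I(2\mid x)=r(x)$ makes $r$ the conditional risk of the Bayes classifier. For every $c$,

$$4n\,\mathbb E[rc]=(n+m)\phi(c)+\mathbb E[x_1c]-\sum_j\rho_j(c).\tag{3}$$

Fix $k\le m$ and write $x'=(x_{k+1},\dots,x_n)$. For $b\in\mathbb R$ and $w\in\mathbb R^{n-k}\setminus\{0\}$, define $c_{b,w}$ as follows. Off $X_k$, it equals $\mathbf 1\{x_i<0\}$, where $x_i$ is the first nonzero coordinate. On $X_k$, it equals $\sigma(b+w\cdot x')$. Let $\omega(b,w)$ consist of its TPR and FPRs.

**Dimension.** The vector $\mathbb E[(1,x')c_{b,w}]$ is a linear function of $\omega(b,w)$. Its Jacobian in $(b,w)$ is

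$$\mathbb E\big[\mathbf 1_{X_k}\,\sigma'(b+w\cdot x')\,(1,x')(1,x')^\top\big],$$

which is negative definite. Its range is therefore open in $\mathbb R^{m+2-k}$. Hence the points $\omega(b,w)$ form a set of dimension at least $m+2-k$. For $k=1$ the linear function is invertible, so this set is open.

**Strict feasibility.** On $\{x_1\ne0\}$, replace $c_{b,w}$ by $\frac12+\varepsilon^2-\varepsilon(x_2+\dots+x_n)$, for a small $\varepsilon>0$. The TPR increases by $\varepsilon^2/n$, and each FPR changes by $(\varepsilon^2-\varepsilon/3)/n<0$.

**Structure of the optima.** The function $c_{b,w}$ minimizes $\mathbb E[x_1c]$ over all selective functions. By (3), it is optimal at $\omega(b,w)$, and every optimal $c$ with the same TPR satisfies

$$\mathbb E[xc]=\mathbb E[xc_{b,w}].\tag{4}$$

We show by induction on $i\le k$ that $c=\mathbf 1\{x_i<0\}$ holds $Q_{i-1}$-almost everywhere. By the induction hypothesis, $c$ and $c_{b,w}$ agree under $Q_0,\dots,Q_{i-2}$. Also $x_i=0$ under $Q_i,\dots,Q_m$. So (4) gives $\int x_ic\,dQ_{i-1}=\int x_i\mathbf 1\{x_i<0\}\,dQ_{i-1}$, which forces the assertion.

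**No function of $k$ scores is optimal.** Suppose one is. Linear scores are affine in $x$, so after rescaling to the exact TPR we have an optimum $c(x)=f(Hx)$ with a $k\times n$ matrix $H$.

Suppose that some $y\in\ker H$ has its first nonzero coordinate at $i\le k$. Translation by a small multiple of $y$ leaves $c$ unchanged. It also moves a set of positive $Q_{i-1}$-measure across $\{x_i=0\}$ within $X_{i-1}$, contradicting the structure just found. Thus $\ker H\subseteq\{x_1=\dots=x_k=0\}$, and equality holds because $\dim\ker H\ge n-k$.

Hence $c$ is constant on $X_k$, while $c=c_{b,w}$ almost everywhere off $X_k$. By symmetry and (4),

$$0=\mathbb E[\mathbf 1_{X_k}(w\cdot x')c]=\mathbb E\big[\mathbf 1_{X_k}(w\cdot x')\big(\sigma(b+w\cdot x')-\sigma(b)\big)\big]<0,$$

a contradiction. Theorem 2 shows that the dimension is exactly $m+2-k$. ∎

### A.5 Proof of Theorem 4

**Lemma 5 (Slab lemma).** Let $Z$ be an integrable random vector in $\mathbb R^n$ that gives probability zero to every affine hyperplane. Let $c$ be a $[0,1]$-valued random variable on the same space. Then there are a unit vector $\theta$ and $\gamma_1,\gamma_2\in[-\infty,\infty]$ such that

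$$\mathbb E\big[(1,Z)\,\mathbf 1\{\gamma_1\le\theta\cdot Z\le\gamma_2\}\big]=\mathbb E[(1,Z)\,c].$$

*Proof.* Put $\beta=\mathbb E c$. The cases $\beta\in\{0,1\}$ are immediate, so assume $0<\beta<1$.

For $\theta\in S^{n-1}$, let $F_\theta$ be the distribution function of $\theta\cdot Z$, and let $U_\theta=F_\theta(\theta\cdot Z)$. By the hypothesis and dominated convergence, $F_\theta(y)$ is jointly continuous in $(\theta,y)$. Thus $U_\theta$ is uniform, is continuous in $\theta$, and satisfies $U_{-\theta}=1-U_\theta$. For $b\in[0,1-\beta]$, define

$$G(\theta,b)=\mathbb E\big[Z\,\mathbf 1\{b\le U_\theta\le b+\beta\}\big]-\mathbb E[Zc].$$

The event in this formula is a slab of probability $\beta$, so it suffices to find a zero of $G$. The map $G$ is continuous by dominated convergence, and

$$G(-\theta,1-\beta-b)=G(\theta,b),\qquad \theta\cdot G(\theta,1-\beta)\ge0.\tag{5}$$

To see the inequality, write the slab with $b=1-\beta$ as $\{\theta\cdot Z\ge\gamma\}$. Then

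$$\theta\cdot G(\theta,1-\beta)=\mathbb E\big[(\theta\cdot Z-\gamma)(\mathbf 1\{\theta\cdot Z\ge\gamma\}-c)\big],$$

and the integrand is nonnegative.

If $n=1$, then (5) gives $G(1,0)\le0\le G(1,1-\beta)$, so $G$ has a zero.

Let $n\ge2$ and suppose that $G$ has no zero. The maps $G_b=G(\cdot,b)/\|G(\cdot,b)\|$ of $S^{n-1}$ to itself are then all homotopic. By the inequality in (5), $G_{1-\beta}(\theta)\ne-\theta$ for every $\theta$. So $G_{1-\beta}$ is homotopic to the identity and has degree one.

By the identity in (5), $G_{(1-\beta)/2}$ is an even map. An even map has even degree: it is homotopic to a smooth even map, for which the preimages of a regular value come in antipodal pairs. This is a contradiction. ∎

Part (b) of Theorem 4 is Lemma 5 with $Z=(g,r)$.

For part (a), take $u_1=(-\lambda,\mu,\alpha)$ and an optimal $c$ from A.2. Then $c=1$ on $\{s<\lambda\}$ and $c=0$ on $\{s>\lambda\}$. If $T=\{s=\lambda\}$ is null, any interval works. This includes the case $\alpha=0$, by the hypothesis and because $(\lambda,\mu)\ne0$.

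Otherwise $\alpha=1$ and $P_I(T)>0$. Apply Lemma 5 to $Z=g$ under $P_I(\cdot\mid T)$, and replace $c$ on $T$ by the resulting slab. The TPR and all FPRs are unchanged. So is the risk, since $r=\lambda-\mu\cdot g$ on $T$. ∎

### A.6 Proofs of Corollary 1 and Theorem 5

**Corollary 1.** We follow the reduction of [1, App. A.6]. Scaling $c$ changes neither its precisions nor its selective risk, so we may impose $\phi(c)=\phi_{\min}$. The condition $\kappa_j(c)\ge\bar\kappa_j$ is then equivalent to $\rho_j(c)\le\bar\rho_j$, with $\bar\rho_j$ given by (2). Hence the solutions constructed for Problem 1 solve Problem 2. The map $(\phi_{\min},\bar\kappa)\mapsto\omega$ is a bijection that is locally Lipschitz in both directions, so it preserves Hausdorff dimension. ∎

**Theorem 5.** Fix a positive integer $B$, and consider the open set of $\delta$ with $|\delta_j|+\mathbb E\max_a|\psi_j(x,a)|<B$ for all $j$. These countably many sets cover $\mathbb R^n$.

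Apply A.1 with $d=n+1$ and $z_a(x)=(\psi(x,a),\psi_0(x,a))$. Add artificial inputs $j=1,\dots,n$ of unit mass, at which one decision has vector $Be_j$ and the others have vector $0$. Every slack is less than $B$. As in A.2, the solutions of Problem 3 therefore correspond to the lowest point $v$ of $K$ above $\delta$.

Exclude the boundary of the convex set of feasible $\delta$ and the projection of $V_2$. Both have dimension at most $n-1$, the latter by Lemma 4. Any remaining $\delta$ is interior to the projection of $K$, so a vector supporting $K+\mathbb R_+(0,\dots,0,1)$ at $v$ can be scaled to $u_1=(\mu,1)$. At input $j$, a decision with vector $0$ has positive probability, which gives $\mu_j\ge0$.

The run stops after this step, and $A_1(x)$ is the Argmin in the statement. Lemma 1 gives an optimal strategy proportional to $e^{-w\cdot z_a(x)}$ on $A_1(x)$. On that set, $\psi_0(x,a)+\mu\cdot\psi(x,a)$ does not depend on $a$. Writing $w=(w',w_0)$, we may thus replace $w\cdot z_a(x)$ by $\nu\cdot\psi(x,a)$, where $\nu=w'-w_0\mu$. ∎
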